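# Sample Complexity of Structured Sparse Representation near the Coherence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse representation classifies a test example by writing it with a few blocks of a dictionary of training data. Suppose that the blocks span $n$ subspaces of dimension $d\ge2$ whose mutual coherence is at most $(1-g)/(2k-1)$, with $g>0$. Penalizing the Euclidean norms of the reconstructed vectors is then known to recover every combination of $k$ blocks from $d$ training data per block. In this paper, we ask how many data are needed when the coefficients are penalized instead. We allow the data to be chosen and scaled freely, with knowledge of all the subspaces. For $\ell_1$ minimization, we show that the worst-case answer is
$$\binom{d+t}{d}^{\Theta(1)},\qquad t=\left\lceil \frac{\min\{d,\ln n\}}{g}\right\rceil,$$
for every fixed $k\ge2$, all sufficiently small $g$, and all $n$ above a constant depending on $k$. In particular, at $g=1/d$, a constant number of subspaces can force exponentially many training data in every block. Under the same assumptions, we obtain corresponding bounds for every mixed $\ell_q/\ell_1$ penalty, which match up to the constant in the exponent and a power of $1/g$. The lower bounds come from incoherent subspaces on which recovery forces each block norm to be nearly invariant under prescribed orthogonal matrices.

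## 1. Introduction

In many recognition problems, the data of each class lie in one or a few low-dimensional subspaces. The training data then form a dictionary $\boldsymbol B=[\boldsymbol B[1]\ \cdots\ \boldsymbol B[n]]$, where the block $\boldsymbol B[i]$ spans a subspace $S_i$, and a test example $\boldsymbol y$ is a combination of a small number $k$ of blocks. Elhamifar and Vidal [6] proposed to find these blocks with one of the convex programs
$$P_{\ell_q/\ell_1}:\ \min\sum_{i=1}^n\|\boldsymbol c[i]\|_q\quad\text{s.t.}\quad \boldsymbol y=\boldsymbol B\boldsymbol c,$$
$$P'_{\ell_q/\ell_1}:\ \min\sum_{i=1}^n\|\boldsymbol B[i]\boldsymbol c[i]\|_q\quad\text{s.t.}\quad \boldsymbol y=\boldsymbol B\boldsymbol c.$$
For $q=1$, the first program is the $\ell_1$ minimization used in sparse representation-based classification (SRC) [15].

In the face recognition experiments of [6], $P'_{\ell_2/\ell_1}$ gains the most over SRC when training data are scarce. Its guarantee does not involve the training data at all. It recovers every combination of $k$ blocks whenever the mutual subspace coherence $\mu_S$ satisfies [6, 7, 9]
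$$(2k-1)\mu_S<1.\tag{1}$$
The guarantee in [6] for $P_{\ell_q/\ell_1}$ also involves an intra-block constant $\epsilon_q$. For $q=1$ and subspaces of dimension $d$, testing the definition of this constant on random sign vectors gives $(1-\epsilon_1)/(1+\epsilon_1)\le 1/d$. Consequently, for $k\ge2$, that guarantee requires $\mu_S<1/d$, regardless of the number of training data.

**Challenges.** This difference raises two questions.

C1– Subsequent analyses of $\ell_1$ minimization for $k=1$ reward redundancy through the inradius or the covering radius of the data [14, 16]. However, to certify recovery from a fixed value of the coherence alone, such conditions need a number of data exponential in $d$. *Can $P_{\ell_q/\ell_1}$ work in the whole range (1) with fewer data?*

C2– The failure of a sufficient condition says little about the program itself, since the data of one block might be adapted to the other blocks. Known lower bounds for block-sparse recovery, such as [2], concern the number of measurements rather than the number of training data. *Are there subspaces satisfying (1) on which every small training set fails?*

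**Paper contributions.** We answer both questions in terms of the gap $g$ in the condition $(2k-1)\mu_S\le1-g$. Let $1/p+1/q=1$ and put
$$T=\frac{\min\{d,\ln n\}}{g},\qquad t=\lceil\min\{p,T\}\rceil,\qquad N=\binom{d+t}{d}.\tag{2}$$
We show that $(N/g)^{O(1)}$ suitably chosen and scaled data per block always suffice. Conversely, for fixed $k\ge2$, small $g$, and $n\ge40(7k)^3$, we construct subspaces for which every block needs $N^{\Omega(1)}$ data. For $q=1$, the two bounds agree up to the constant in the exponent. To our knowledge, no lower bound beyond the trivial value $d$ was known under (1) for freely chosen data.

Several ingredients come from earlier work. The upper bound adapts the construction of norms from matrix products in the theory of the joint spectral radius [4, 10, 13]. In that theory, Ahmadi and Jungers [1] showed that the number of facets of a polytopic Lyapunov function cannot be bounded in terms of the size and number of the matrices. Binomial coefficients of the form (2) also appear in Barvinok's approximation of convex bodies by polytopes [3]. Our use of random sampling and of moments follows the study of Euclidean subspaces of $\ell_p^m$ [8].

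The main new ingredient is a collection of subspaces on which sparse recovery *forces* approximate invariance, with a loss of only $1+O(g)$ per matrix. We combine it with bounds, sharp up to the constant in the exponent, on the size of approximately invariant norms.

**Paper organization.** Section 2 reviews recovery in terms of norms on the subspaces. Section 3 states the results. Section 4 constructs small training sets. Sections 5 and 6 prove the lower bound, and Section 7 concludes.

## 2. Recovery via Block Norms

In this section, we give one necessary and one sufficient condition for recovery. Throughout, $S_1,\dots,S_n$ have dimension $d\ge2$, the columns of $B[i]$ span $S_i$, and $1\le q\le\infty$. We write $|\cdot|$ for the Euclidean norm and $P_i$ for the orthogonal projection onto $S_i$. If $A_i:\mathbb R^d\to S_i$ are isometries, then $\mu_S=\max_{i\ne j}\|A_i^\top A_j\|$, with the spectral norm. We assume that
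$$\mu_S\le\mu:=\frac{1-g}{2k-1},\qquad 0<g<1.\tag{3}$$
By diagonal dominance, any $2k$ of the subspaces are then independent.

The training data enter $P_{\ell_q/\ell_1}$ through the norms
$$\|x\|_i=\min\{\|c\|_q: B[i]c=x\},\qquad x\in S_i,$$
whose dual norms on $S_i$ are $y\mapsto\|B[i]^\top y\|_p$. The optimal value of the program is
$$f(y)=\min\Big\{\sum_i\|x_i\|_i:\ \sum_i x_i=y,\ x_i\in S_i\Big\},$$
which is a norm on $\sum_iS_i$.

**Definition 1** *A dictionary is* $k$-exact *for $q$ if, for every set $\Lambda$ of at most $k$ blocks and every $y\in\sum_{i\in\Lambda}S_i$, all solutions of $P_{\ell_q/\ell_1}$ vanish outside $\Lambda$.*

Consider a $k$-exact dictionary and let $|\Lambda|\le k$. Independence of the subspaces gives
$$f\Big(\sum_{i\in\Lambda}x_i\Big)=\sum_{i\in\Lambda}\|x_i\|_i\qquad(x_i\in S_i).\tag{4}$$
Hence we have the usual null space condition (compare [7]):
$$\sum_i z_i=0,\quad z_i\in S_i\quad\Longrightarrow\quad\sum_{i\in\Lambda}\|z_i\|_i\le\sum_{i\notin\Lambda}\|z_i\|_i.\tag{5}$$

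The sufficient condition is the classical coherence argument [5], carried out in the block norms. Let $\tau=1-g/2$. For $i\ne j$, let $Q_{ij}:S_j\to S_i$ be the restriction of $(\tau/\mu)P_i$. Its spectral norm is at most $\tau$.

**Lemma 1** *The dictionary is $k$-exact if*
$$\|(Q_{ij}B[j])^\top y\|_p\le\|B[i]^\top y\|_p\qquad\text{for all } i\ne j,\ y\in S_i.\tag{6}$$

*Proof.* By duality, $\|P_ix\|_i\le\mu'\|x\|_j$ for $x\in S_j$, where $\mu'=\mu/\tau<1/(2k-1)$. Suppose that $z_i\in S_i$, $\sum_i z_i=0$ and $Z=\sum_i\|z_i\|_i>0$. From $z_i=-\sum_{j\ne i}P_iz_j$ we get $\|z_i\|_i\le\mu'(Z-\|z_i\|_i)$, so $\|z_i\|_i<Z/(2k)$.

If $(x_i)$ vanishes outside a set $\Lambda$ of size at most $k$, it follows that
$$\sum_i\|x_i+z_i\|_i\ge\sum_i\|x_i\|_i+Z-2\sum_{i\in\Lambda}\|z_i\|_i>\sum_i\|x_i\|_i.$$
Thus every solution for $y=\sum_i x_i$ has $B[i]c[i]=x_i$. Minimality then gives $c[i]=0$ outside $\Lambda$. ∎

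**Standard estimates.** For $0<\gamma\le1$, the unit sphere of $\mathbb R^d$ has a $\gamma$-net of size at most $(3/\gamma)^d$. Every unit vector has inner product at least $1-\gamma^2/2$ with some point of such a net. Up to absolute constant factors,
$$\ln\binom{d+t}{d}\asymp\begin{cases}t\ln(ed/t),&t\le d,\\ d\ln(et/d),&t\ge d.\end{cases}\tag{7}$$
If $\theta$ is uniform on the sphere, then $\mathbb E\,\theta_1^{2j}=\prod_{i=0}^{j-1}\frac{1+2i}{d+2i}$. The $i$-th factor lies between $\frac{1+i}{d+i}$ and $\exp(-\frac{d-1}{d+2i})$, so
$$\binom{d+j}{d}^{-1}\le\mathbb E\,\theta_1^{2j}\le\Big(1+\frac{2j}d\Big)^{-(d-1)/2}.\tag{8}$$
We use $C$ for absolute constants and $K,K_1,K_2,\dots$ for constants that depend only on $k$.

## 3. Theoretical Results

In this section, we state how many training data are needed in the worst case over the subspaces and the best case over the data.

**Definition 2** *The* sample complexity $M_q(n,d,k,g)$ *is the smallest $m$ such that every collection of $n$ subspaces of dimension $d$ satisfying (3), in any ambient dimension, has a dictionary that is $k$-exact for $q$ and has at most $m$ columns in each block.*

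The columns may have any lengths and may depend on all the subspaces. The corresponding quantity for $P'_{\ell_2/\ell_1}$ equals $d$, and any bases attain it. Orthonormal bases show that $M_2=d$ as well.

The assumption $g>0$ is necessary. The lines through the vertices of a centered regular simplex with $2k$ vertices have coherence $1/(2k-1)$, and the spans of two disjoint sets of $k$ of them share a nonzero vector.

The following results use the number $N$ from (2).

**Theorem 1** *There is an absolute constant $C$ such that, for all $k\ge1$, $n,d\ge2$, $1\le q\le\infty$ and $0<g<1$,*
$$M_q(n,d,k,g)\le (N/g)^C.$$

**Theorem 2** *For every $k\ge2$ there are $c,g_0>0$ with the following property. Let $n\ge40(7k)^3$, $d\ge2$, $1\le q\le\infty$ and $0<g\le g_0$. Then there is a collection of at most $n$ subspaces of dimension $d$ satisfying (3), such that every block of every dictionary that is $k$-exact for $q$ has at least $N^c$ columns.*

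We can complete the collection to exactly $n$ subspaces by adding orthogonal ones, so Theorem 2 gives $M_q\ge N^c$. For $q=1$ and $n\ge3$, we have $N\ge t\ge1/g$. The two theorems therefore combine as follows.

**Corollary 1** *Under the assumptions of Theorem 2, with constants depending only on $k$,*
$$\ln M_1(n,d,k,g)\asymp\ln\binom{d+\lceil T\rceil}{d}.$$

By (7), this gives the following regimes for SRC, all under the assumptions of Theorem 2.

| Regime | Training data per block |
|---|---|
| $(\ln n)/g\le\sqrt d$ | $d^{\,\Theta((\ln n)/g)}$ |
| $n=40(7k)^3$ and $g=1/d$ | $2^{\Theta(d)}$ |
| $n,d$ fixed and $g\to0$ | $(1/g)^{\Theta(d)}$ |

Thus, at a fixed small gap, the sample complexity for polynomially many blocks is quasi-polynomial in $d$. Near the threshold, it is exponential even for a bounded number of blocks. This is not caused by nearly intersecting subspaces, since $\mu_S<1/3$ throughout. For fixed $q>1$, in contrast, Theorem 1 gives a bound that is polynomial in $d$ and $1/g$.

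Theorem 2 also applies to the version of $P_{\ell_q/\ell_1}$ for corrupted data in [6], which adds an error vector $e$ with penalty $\|e\|_1$. If that program always returns $e=0$ and the correct blocks on uncorrupted combinations of at most $k$ blocks, then the dictionary is $k$-exact.

## 4. Training Sets via Projections

In this section, we prove Theorem 1 by constructing dictionaries that satisfy (6). There are three cases.

**Few blocks and large $p$.** Assume that $\ln n\le d$ and $p\ge4T$, so that $T=(\ln n)/g$ and $t=\lceil T\rceil$. In each subspace, choose at most $m_0$ unit vectors $v$, called seeds, such that $\max_v|v^\top y|\ge r|y|$ for all $y$ in that subspace.

- If $t\le d$, fix an orthonormal basis and take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $t$. The $t$ largest coordinates of $y$ carry at least a fraction $t/d$ of $|y|^2$. Hence we can take $m_0=(6ed/t)^t$ and $r=\frac12\sqrt{t/d}$.
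- If $t>d$, take a $\sqrt{d/t}$-net of the sphere. We can take $m_0=(9t/d)^{d/2}$ and $r=e^{-d/t}$.

Let the columns of $B[i]$, listed with multiplicity, be all vectors
$$Q_{i_\ell i_{\ell-1}}\cdots Q_{i_1i_0}v,\qquad 0\le\ell\le L,\quad i_\ell=i,$$
where consecutive indices differ and $v$ is a seed of $S_{i_0}$. We call $\ell$ the depth of the column. There are at most $m_0\sum_{\ell\le L}(n-1)^\ell\le m_0n^L$ columns.

The map $Q_{ij}$ sends the columns of $B[j]$ of depth less than $L$ injectively to columns of $B[i]$ of positive depth. These contribute equally to both sides of (6). The images of the other columns have length at most $\tau^{L+1}$, and we compare them with the seeds of $S_i$. It follows that (6) holds, also for $p=\infty$, if
$$(m_0n^L)^{1/p}\,\tau^{L+1}\le r.$$
Since $n^{1/p}\le e^{g/4}$ and $\tau\le e^{-g/2}$, it suffices to take
$$L=\Big\lfloor\frac4g\Big(\ln\frac1r+\frac{\ln m_0}p\Big)\Big\rfloor.$$
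Then $m_0n^L\le m_0^2\,r^{-4t}$, which is at most $N^C$ by (7).

In the other two cases, we make each block norm nearly Euclidean. Suppose that the minimum of $\|B[i]^\top y\|_p$ over the unit sphere of $S_i$ is at least $\tau$ times its maximum. Scale each block so that the maximum is $1$. Then the left side of (6) is at most $\tau|y|$, and the right side is at least $\tau|y|$.

**Many blocks and large $p$.** Assume that $\ln n>d$ and $p\ge8d/g^2$. Take a $(\sqrt g/2)$-net, of size $m\le(6/\sqrt g)^d\le e^{2d/g}$. On the unit sphere,
$$1-g/8\le\|B[i]^\top y\|_p\le m^{1/p}\le e^{g/4},$$
and the ratio of the two bounds is at least $\tau$. Moreover, $N\ge(1+1/g)^d$, so $m\le N^3$.

**The remaining values of $p$.** Here $p$ is finite. Put $j=\lceil p/2\rceil$ and $N'=\binom{d+j}{d}$. If $\ln n\le d$, then $p\le4t$. If $\ln n>d$, then either $p\le t$, or $t\ge d/g$ and $p\le8t^2/d$. In all cases, (7) gives $N'\le N^C$.

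Let $\kappa=\mathbb E|\theta_1|^p$, which is at least $1/N'$ by (8), and let $\eta=g\kappa/4$. Draw
$$m=\lceil4\eta^{-2}d\ln(6p/\eta)\rceil$$
independent uniform unit vectors $v_a$. By Hoeffding's inequality and a union bound, with positive probability the function $\frac1m\sum_a|v_a^\top y|^p$ is within $\eta/2$ of $\kappa$ on an $\eta/(2p)$-net.

This function is $p$-Lipschitz on the unit ball, so it lies between $(1-g/4)\kappa$ and $(1+g/4)\kappa$ on the whole sphere. The required ratio is therefore at least $\tau$. Finally, $d,j\le N'$ gives $m\le(N'/g)^C$. This proves Theorem 1. ∎

## 5. Invariance via Incoherent Subspaces

In this section, we construct subspaces on which every $k$-exact dictionary has approximate symmetries.

**Proposition 1** *For every $k\ge2$ there are $K,g_0>0$ with the following property. Let $0<g\le g_0$, let $h\ge7$, and let $U_1,\dots,U_h$ be orthogonal $d\times d$ matrices. Then there are at most $40(kh)^3$ isometries $A_i$ on $\mathbb R^d$, whose ranges satisfy (3), such that in every $k$-exact dictionary*
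$$\|A_iUx\|_i\le\exp(K\sqrt g+8g\ell)\,\|A_ix\|_i\tag{9}$$
*for all $i$, all $x\in\mathbb R^d$, and all products $U$ of $\ell$ matrices from the list.*

The construction has two parts. The first produces a function of several block norms that grows by a factor of at most $1+O(g)$ under each $U_j$. The second ties this function to the individual block norms. The second part loses a larger factor $1+O_k(\sqrt g)$, but this loss is paid only once in (9).

### 5.1. A Graph of Subspaces

Set
$$\alpha=\frac{1-(k-1)\mu}{k},\qquad\lambda=\frac\alpha\mu=1+\frac g{k\mu},\qquad\beta=\begin{cases}1-\alpha,&k=2,\\1/k,&k\ge3.\end{cases}$$
At $g=0$, we have $\lambda=1$ and $5/3\le\beta/\mu\le2$. We take $g_0$ so small that
$$1\le\lambda\le1+4g\le1.05,\qquad 1.5\,\mu\le\beta\le2.5\,\mu.\tag{10}$$

**The graph.** Take $2h+1$ *split nodes*, each of which owns $2h$ *merge nodes*. A merge node has one outgoing edge, directed to its owner, and one incoming edge from each of the other $2h$ split nodes.

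Two nodes are joined by at most one edge. A split node has $2h$ incoming and $4h^2$ outgoing edges. The total number of edges is $2h(2h+1)^2\le10h^3$.

We give each node $v$ a Euclidean space $E_v$. We give each edge $e$ from $v$ to $v'$ an orthogonal matrix $U_e$ and two vectors
$$a_e\in E_v,\qquad b_e\in E_{v'},\qquad |a_e|^2=\alpha,\qquad|b_e|^2=\beta.$$
These will be chosen so that *the vectors of two different edges at a common node have inner product at most $\mu$ in absolute value.*

**Merge nodes.** Let $o_0,\dots,o_h$ be an orthonormal basis of $E_v$. The outgoing edge gets the vector $a=\sqrt\alpha\,o_0$. Divide the incoming edges into $h$ pairs. The two edges of pair $j$ get the matrix $U_j$ and the vectors
$$b_{j,\pm}=a/\lambda\pm\sqrt{\beta-\mu/\lambda}\;o_j.$$
These have squared length $\beta$, and
$$a=\tfrac\lambda2(b_{j,+}+b_{j,-})\qquad(j=1,\dots,h).\tag{11}$$
The inner products between different vectors at this node are $\mu$, $\mu/\lambda$ and $2\mu/\lambda-\beta$. By (10), all are at most $\mu$ in absolute value.

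**Split nodes.** Let $\nu=(3\mu/\lambda-\beta)/2$, so that $0<\nu\le0.75\mu<\beta$. The incoming edges get the identity matrix and vectors $b_1,\dots,b_{2h}$ of squared length $\beta$ with mutual inner products $\nu$. Since $\binom{2h}3\ge4h^2$, we can assign distinct triples $J\subset\{1,\dots,2h\}$ to the outgoing edges. The edge with triple $J$ gets
$$a_J=\tfrac\lambda3\sum_{j\in J}b_j.\tag{12}$$
Then $a_J^\top b_j=\mu$ for $j\in J$, and $a_J^\top b_j=\lambda\nu<\mu$ otherwise. Hence $|a_J|^2=\lambda\mu=\alpha$. For $J\ne J'$, (10) gives
$$0\le a_J^\top a_{J'}\le\tfrac\lambda3(2\mu+\lambda\nu)<\mu.$$

**Edge blocks.** Let $\sigma_1,\dots,\sigma_k\in\mathbb R^{k-1}$ be unit vectors with mutual inner products $-1/(k-1)$. Their sum is zero. The ambient space contains mutually orthogonal summands $E_v\otimes\mathbb R^{k-1}\otimes\mathbb R^d$, one for each node. It also contains a private summand $\mathbb R^{k-1}\otimes\mathbb R^{k-1}\otimes\mathbb R^d$ for each edge. Define the isometries
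$$A_{e,ij}\,x=a_e\otimes\sigma_i\otimes x+b_e\otimes\sigma_j\otimes U_ex+\sqrt{1-\alpha-\beta}\;\sigma_i\otimes\sigma_j\otimes x,\tag{13}$$
where the last term lies in the private summand of $e$. For $k\ge3$, we use all $1\le i,j\le k$; note that $\alpha+\beta\le2/k$. For $k=2$, the last term vanishes, and we use only $i=1$ and $j=1,2$.

For two different blocks on the same edge, $A_{e,ij}^\top A_{e,i'j'}$ is the identity times
$$\begin{cases}\dfrac{k\alpha-1}{k-1}=-\mu,& i=i',\\[2mm] \dfrac{k\beta-1}{k-1}=0,& j=j',\\[2mm] \dfrac{1-k(\alpha+\beta)}{(k-1)^2}=-\dfrac{k\lambda\mu}{(k-1)^2},&\text{otherwise}.\end{cases}$$
The last two cases occur only for $k\ge3$, where $k\lambda/(k-1)^2\le3\lambda/4<1$.

Two different edges share at most one node. The coherence between their blocks is therefore bounded by the absolute inner product of their vectors at that node. Thus the edge blocks satisfy (3).

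### 5.2. An Approximately Invariant Function

Fix a $k$-exact dictionary on any collection that contains the edge blocks and satisfies (3). Let $\phi_e(x)$ be the average, over the blocks of the edge $e$, of the block norms of $A_{e,ij}x$. For $u$ in the span of the edge vectors at a node, put
$$F(u,x)=\frac1k\sum_{i=1}^kf(u\otimes\sigma_i\otimes x).$$
This is a seminorm in $u$. We claim that
$$F(a_e,x)=\phi_e(x)=F(b_e,U_ex).\tag{14}$$

For $k\ge3$, averaging (13) over $j$ gives $a_e\otimes\sigma_i\otimes x$, and averaging over $i$ gives $b_e\otimes\sigma_j\otimes U_ex$. Each average involves $k$ blocks, so (4) gives its value under $f$. Averaging over the remaining index proves (14). For $k=2$, we apply (4) to the half-sum and the half-difference of $A_{e,11}x$ and $A_{e,12}x$, and use $\sigma_2=-\sigma_1$.

Let $\Phi(x)$ be the maximum of $\phi_e(x)$ over the edges that enter split nodes. If $e$ leaves a split node, then (12) and (14) give
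$$\phi_e(x)=F(a_e,x)\le\lambda\,\Phi(x).$$
Now let $e$ enter a split node. It leaves a merge node, and we let $e_+,e_-$ be the $j$-th pair of incoming edges there. Both of these leave split nodes. By (11) and (14),
$$\phi_e(U_jx)=F(a_e,U_jx)\le\frac\lambda2\sum_\pm F(b_{e_\pm},U_jx)=\frac\lambda2\sum_\pm\phi_{e_\pm}(x)\le\lambda^2\,\Phi(x).$$
Taking the maximum over $e$ and using (10), we obtain
$$\Phi(U_jx)\le e^{8g}\,\Phi(x)\qquad(j=1,\dots,h).\tag{15}$$

### 5.3. Linking the Blocks

We next force all block norms to be close to one another. We first describe a configuration of $4k-1$ unit vectors, which we call a *link*.

Let $u_1,u_2,o$ be orthonormal, and let
$$u_0=-\mu(u_1+u_2)+\sqrt{1-2\mu^2}\,o.$$
For $r=1,2$, let $\xi_{r,1},\dots,\xi_{r,2k-2}$ be the vertices of a centered regular simplex of edge length $\sqrt{2(1+\mu)}$. Place the two simplices in spaces orthogonal to each other and to $u_1,u_2,o$. Let $z_r$ be the unit vector in the direction of $\xi_{r,1}-\xi_{r,2}$. Define
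$$v_{r,i}=-\frac\mu{1-\mu}(u_0+u_r)+\xi_{r,i}+\delta z_{3-r},\qquad\delta=\Big(\frac{(1+\mu)g}{(2k-2)(1-\mu)}\Big)^{1/2}.$$
These are unit vectors, because
$$\frac{2\mu^2}{1-\mu}+\frac{(1+\mu)(2k-3)}{2k-2}+\delta^2=1.$$

For each $r$, the $2k$ vectors $u_0,u_r,v_{r,1},\dots,v_{r,2k-2}$ have mutual inner products $-\mu$. The remaining inner products satisfy
$$u_1^\top u_2=0,\qquad v_{r,i}^\top u_{3-r}=\frac{\mu^2}{1-\mu},\qquad|v_{1,i}^\top v_{2,j}|\le\mu^2+2\delta.$$
Since $\mu\le1/3$, these are at most $\mu$ when $g_0$ is small enough. The link also satisfies the relations
$$\omega(u_0+u_r)+\sum_iv_{r,i}=\delta'(v_{3-r,1}-v_{3-r,2})\qquad(r=1,2),\tag{16}$$
where $\omega=1-g/(1-\mu)$ and $\delta'=(2k-2)\delta/\sqrt{2(1+\mu)}$.

**Attaching the links.** Add one isometry $A_0$ whose range is orthogonal to all edge blocks. For each edge block $A$, attach a separate copy of the link. A link vector $u=\gamma_1u_1+\gamma_2u_2+u^\perp$, with $u^\perp$ orthogonal to $u_1,u_2$, gives the isometry
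$$A_ux=\gamma_1Ax+\gamma_2A_0x+u^\perp\otimes x.$$
The last term lies in a new summand that is private to this copy. Thus $A_{u_1}=A$ and $A_{u_2}=A_0$, and each copy adds $4k-3$ blocks.

Within a copy, $A_u^\top A_{u'}=(u^\top u')I$. Each new block has $|\gamma_1|,|\gamma_2|\le\mu$. Its coherence with any other edge block is therefore at most $\mu^2$. Its coherence with a new block of another copy is at most $\mu^3+\mu^2\le\mu$. Hence the whole collection satisfies (3), and its size is at most
$$10h^3k^2(4k-2)+1\le40(kh)^3.$$

**Proof of Proposition 1.** Fix $x\ne0$ and a copy of the link. Let $w(u)$ be the block norm of $A_ux$, and let $W$ be the largest of these $4k-1$ numbers. Each relation (16) gives a linear relation among the vectors $A_ux$. Apply (5) to it, with $\Lambda$ corresponding to the $k$ largest of the $2k$ numbers
$$\omega w(u_0),\quad\omega w(u_r),\quad w(v_{r,1}),\ \dots,\ w(v_{r,2k-2}).$$
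The sum of the $k$ largest exceeds the sum of the $k$ smallest by at most $2\delta'W$. In particular, any two of these numbers differ by at most $2\delta'W$.

The number $\omega w(u_0)$ occurs for both values of $r$. Therefore any two values $w(u)$ differ by at most
$$2(2\delta'+1-\omega)W=O_k(\sqrt g)\,W.$$
For small $g_0$, every block norm, read through its isometry, is thus within a factor $e^{O_k(\sqrt g)}$ of that of $A_0$. The same holds for $\Phi$, which is a maximum of averages of block norms. Iterating (15) now gives (9). ∎

## 6. Lower Bounds via Moments

In this section, we choose the matrices in Proposition 1 and prove Theorem 2. We need short products of a few matrices that spread every unit vector over the sphere.

### 6.1. Two Families of Short Products

The first family is used when $t$ is at most a constant multiple of $d$. Its construction combines Toeplitz hashing [12] with the splitting into large and small coordinates used by Krahmer and Ward [11].

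**Lemma 2** *There are absolute constants $c_0,C>0$ with the following property. For every even $s$ with $2\le s\le c_0d$, there are three orthogonal $d\times d$ matrices and a random product $U$ of at most $Cs\ln(d/s)$ of them, such that for all unit vectors $u,v$,*
$$\big(\mathbb E|u^\top Uv|^s\big)^{1/s}\le C(s/d)^{1/5}.$$

*Proof.* Let $\ell=\lceil s\log_2(ed/s)\rceil+1$, which is at most $d/2$ for small $c_0$. Index the coordinates by $\mathbb Z_d$ and divide them into two intervals of length at most $\lceil d/2\rceil$.

Let $J$ be a nonempty subset of one interval, with $|J|\le s$. Consider the linear forms
$$z\mapsto\sum_{a\in J}z_{a+i}\qquad(i=0,\dots,\ell-1)$$
on $\mathbb F_2^d$. Their variables lie in an interval of length at most $d$, and their last variables are distinct. Hence they are independent, and they all vanish at a uniformly random $z$ with probability $2^{-\ell}$. There are at most $(ed/s)^s<2^\ell$ sets $J$. We can therefore fix $z$ such that, for each $J$, one of the forms is nonzero.

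Let $R$ be the cyclic shift $e_a\mapsto e_{a+1}$, and let $Z=\operatorname{diag}((-1)^{z_a})$. For independent uniform bits $\xi_i$, put
$$W=RZ^{\xi_{\ell-1}}\cdots RZ^{\xi_0}=R^\ell\Delta,$$
where $\Delta$ is diagonal with entries $\Delta_a=(-1)^{\sum_i\xi_iz_{a+i}}$. By the choice of $z$, we have $\mathbb E\prod_{a\in J}\Delta_a=0$ for every $J$ as above. Thus the signs within each interval are $s$-wise independent and uniform. Khintchine's inequality on each interval gives
$$\Big(\mathbb E\Big|\sum_ax_a\Delta_a\Big|^s\Big)^{1/s}\le\sqrt{2s}\,|x|\qquad(x\in\mathbb R^d).\tag{17}$$

Let $r=\lceil\sqrt{sd}\rceil$. Choose an orthogonal matrix $H$ all of whose $r\times r$ submatrices have norm at most $C\sqrt{r\ln(ed/r)/d}$. A Haar-distributed matrix has this property with positive probability. Indeed, $\Pr(|x^\top Hy|>\eta)\le2e^{-d\eta^2/2}$ for fixed unit $x,y$, and one takes a union bound over $1/4$-nets for all pairs of supports, which involves at most $(12ed/r)^{2r}$ pairs of vectors.

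Let $W'=R^\ell\Delta'$ be an independent copy of $W$, and put $U=W'HW$. This is a product of at most $4\ell+1$ of the matrices $R,Z,H$. We have
$$u^\top Uv=\tilde u^\top\Delta'\tilde H\Delta v,\qquad \tilde u=R^{-\ell}u,\quad\tilde H=HR^\ell,$$
and $\tilde H$ obeys the same submatrix bound as $H$.

Write $\tilde u=u_0+u_1$ and $v=v_0+v_1$, where $u_0,v_0$ keep the $r$ coordinates of largest absolute value. Then $\|u_1\|_\infty,\|v_1\|_\infty\le r^{-1/2}$, and
$$u^\top Uv=u_1^\top\Delta'\tilde H\Delta v+u_0^\top\Delta'\tilde H\Delta v_1+u_0^\top\Delta'\tilde H\Delta v_0.$$
Apply (17) to the first term conditionally on $\Delta$, and to the second conditionally on $\Delta'$. Each has $L_s$ norm at most $\sqrt{2s/r}$. The third term is bounded by the submatrix estimate. The total is at most
$$C(s/d)^{1/4}\sqrt{\ln(ed/s)}\le C'(s/d)^{1/5}.\qquad∎$$

The second family is used when $t$ is much larger than $d$.

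**Lemma 3** *For $0<\gamma\le1/2$, there are two orthogonal $d\times d$ matrices with the following property. For all unit vectors $u,v$, some product $U$ of at most $4d/\gamma^2$ of these matrices and their inverses satisfies $\min_\pm|Uv\pm u|\le6\gamma$.*

*Proof.* Let $G_a(\varphi)$ be the rotation by $\varphi$ from $e_1$ toward $e_a$. We use $G_2(\gamma/\sqrt d)$ and the cyclic shift of the coordinates $2,\dots,d$.

A unit vector $x$ with $x_1\ge\gamma$ has spherical coordinates
$$x=G_d(\varphi_d)\cdots G_2(\varphi_2)e_1,\qquad\varphi_a=\arctan\frac{x_a}{(x_1^2+\sum_{b>a}x_b^2)^{1/2}}.$$
Thus $\sum_a|\varphi_a|\le\sqrt d/\gamma$. Round each angle toward zero to a multiple of $\gamma/\sqrt d$. The vector of angles moves by at most $\gamma$. So does $x$, because its partial derivatives in the angles are orthogonal and have length at most $1$.

The rounded product can be written with at most $d/\gamma^2$ rotations and $d-1$ shifts, hence with at most $2d/\gamma^2$ factors. Up to sign, every unit vector is within $2\gamma$ of some $x$ as above. We therefore obtain products $U_u,U_v$ that send $e_1$ to within $3\gamma$ of $\pm u$ and $\pm v$, respectively. Take $U=U_uU_v^{-1}$. ∎

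### 6.2. Proof of Theorem 2

Let $\mathcal G$ be a list of seven orthogonal matrices that includes the identity, to be chosen below. Put
$$\ell_0=\min\Big\{d,\Big\lfloor\tfrac13\log_7\frac n{40k^3}\Big\rfloor\Big\}\ge1,\qquad\varepsilon=\frac g{\ell_0}.$$
Apply Proposition 1 to the list of all $h=7^{\ell_0}$ products of $\ell_0$ members of $\mathcal G$. This gives at most $n$ subspaces. The number $\ell_0$ is at least a constant multiple of $\min\{d,\ln n\}$, with a constant depending on $k$. Since also $p,T\ge1$, we have
$$\varepsilon t\le K_1,\qquad t\le2p.\tag{18}$$

Fix any block of a $k$-exact dictionary, and let $m$ be its number of columns. Put $X=B[i]^\top A_i\in\mathbb R^{m\times d}$. The dual of the norm $x\mapsto\|A_ix\|_i$ is $y\mapsto\|Xy\|_p$. Since (9) is unchanged when this norm is rescaled, we may assume that
$$\max_{|y|=1}\|Xy\|_p=\|Xy_0\|_p=1$$
for some unit vector $y_0$. In particular, the rows of $X$ have Euclidean length at most $1$.

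A product $U$ of at most $\ell$ members of $\mathcal G$ is a product of $\lceil\ell/\ell_0\rceil$ matrices from our list. Since $U$ is orthogonal, (9) and duality give
$$\|XUy_0\|_p\ge\exp(-K_2\sqrt g-8\varepsilon\ell).\tag{19}$$
Moreover, $\|\cdot\|_p\le\|\cdot\|_s$ for $s\le p$. Thus, if a random unit vector $y$ always satisfies $\|Xy\|_p\ge\rho$, summing over the rows of $X$ gives
$$\rho^s\le m\,\max_{|u|=1}\mathbb E|u^\top y|^s\qquad(1\le s\le p,\ s<\infty).\tag{20}$$

**Large $t$.** Suppose that $t\ge K_3d$, where $K_3$ is sufficiently large. Put $\gamma=(\varepsilon d)^{1/3}$. By (18), $\gamma\le(K_1d/t)^{1/3}$, so $\gamma$ is as small as we wish. Since $\ell_0\le d$, we also have $\gamma\ge g^{1/3}\ge\sqrt g$.

Let $\mathcal G$ include the two matrices of Lemma 3 and their inverses. By that lemma and (19), every unit vector $y$ satisfies
$$\|Xy\|_p\ge\exp\big(-K_2\gamma-32\varepsilon d/\gamma^2\big)-6\gamma\ge e^{-K_4\gamma},$$
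where $K_4$ does not depend on $K_3$.

Let $s$ be the largest even integer not exceeding $\min\{p,d/\gamma\}$. By (18), $s/d\ge(t/d)^{1/4}$ for large $K_3$. Apply (20) to a uniformly distributed $y$ and use (8). For large $K_3$, we obtain
$$m\ge e^{-K_4d}\,(1+s/d)^{(d-1)/2}\ge e^{-K_4d}\,(t/d)^{d/16}\ge(t/d)^{d/32}.$$
By (7), this is at least $N^c$.

**Small $t$.** Suppose that $t<K_3d$, and let $t_0=\min\{t,d\}$. By (7), it is enough to prove that
$$\ln m\ge c'\,t_0\ln(ed/t_0)\tag{21}$$
for some $c'>0$ depending only on $k$. Let $\eta\le\min\{c_0,1/e\}$ be a sufficiently small positive constant depending only on $k$. If $\eta t_0<2$, then (21) follows from $m\ge d\ge2$.

Otherwise, let $s$ be the largest even integer not exceeding $\eta t_0$. Then $s\ge\eta t_0/2$ and $s\le\eta d$. By (18), we also have $s\le p$ and $\varepsilon s\le K_1\eta$. Let $\mathcal G$ include the three matrices of Lemma 2, and let $U$ be the random product from that lemma. For small $\eta$, (19) gives
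$$\|XUy_0\|_p\ge e^{-K_2}(s/d)^{1/20}.$$
Apply (20) to $y=Uy_0$. By Lemma 2,
$$m^{1/s}\ge\frac{(d/s)^{3/20}}{Ce^{K_2}}\ge(d/s)^{1/10},$$
where the last step holds for small $\eta$ because $d/s\ge1/\eta$. Therefore
$$\ln m\ge\frac{\eta t_0}{20}\ln\frac{d}{\eta t_0},$$
which implies (21). This proves Theorem 2. ∎

## 7. Conclusions

We studied the number of training data that $P_{\ell_q/\ell_1}$ needs in order to match the coherence guarantee of $P'_{\ell_2/\ell_1}$. With freely chosen data, the guarantee can always be matched. For fixed $k\ge2$, a small gap and sufficiently many blocks, we determined the worst-case cost for $\ell_1$ minimization up to the constant in the exponent. It ranges from polynomial to exponential in $d$ and is unbounded as the gap closes, whereas $P'_{\ell_2/\ell_1}$ needs only $d$ data per block.

Our lower bound does not cover $k=1$. Some restriction on $g$ in it is necessary, because the proof of Lemma 1 shows that orthonormal bases suffice for $q=1$ when $(2k-1)\sqrt d\,\mu_S<1$. Finally, the lower bound applies in particular to data of unit length, but the projection construction in Section 4 uses data of different lengths. We have not shown that the same upper bound holds for normalized data.
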